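# Exact Lifted Weight Learning Is Equivalent to Lifted Inference for Quantifier-Free Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuželka and Wang proved that the weights of a Markov logic network (MLN) can be learned in time polynomial in the domain size $n$ whenever its partition function can be computed in such time. We determine when the converse holds. Fix any list of quantifier-free formulas without constants or nullary predicates, and impose no hard constraints. We prove that its partition function is domain-liftable if and only if the likelihood of a set of training examples can be maximized to $\ell$ bits in time polynomial in $n$, $\ell$ and the number of examples. The learner need only return weights, and $n^\delta$ bits suffice for any fixed $\delta>0$. The equivalence holds for a single training example once two fresh atoms are added to each formula. As a consequence, exact learning is $\#\mathrm P_1$-hard for a fixed three-variable MLN whose relational marginal polytope is a cube. Some requirement on precision is necessary: there is an MLN that can be learned to accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, although its partition function is $\#\mathrm P_1$-hard.

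## 1 Introduction

This paper compares two computational problems for Markov logic networks (Richardson and Domingos 2006). In *inference*, we are given the weights of the formulas and must compute the partition function. In *weight learning*, we are given data and must find weights of maximum likelihood. For fixed formulas, a problem is *domain-liftable* if it can be solved in time polynomial in the size of the domain (Van den Broeck 2011).

Known results derive lifted learning from lifted inference. Van Haaren et al. (2016) lifted the gradient of the likelihood. Kuželka and Kungurtsev (2019) proved that learning is liftable for two-variable formulas. Kuželka and Wang (2020) extended this to every MLN with a liftable partition function, by constructing its relational marginal polytope.

Can any other MLNs be learned? A learner only has to locate the maximum of the likelihood and never has to report its value. It is therefore conceivable that the weight of a rule such as transitivity is easy to learn while the models of the rule are hard to count.

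For propositional models, reductions from counting to learning were given by Singh and Vishnoi (2014), Bresler, Gamarnik and Shah (2014), and Montanari (2015). They produce approximate counts, and they use either access to the marginal polytope or special properties of the model. Domain-liftability concerns exact counts. Moreover, we have only a fixed number of weights, and testing membership in the polytope can itself be hard (Kuželka and Wang 2020).

Our results are the following. They concern quantifier-free formulas without constants or nullary predicates, with no hard constraints.

(i) For every list of formulas, exact learning from a set of examples is liftable if and only if inference is liftable (Theorem 2). In the known direction, we remove the dependence on the distance to the boundary of the polytope and replace $1/\varepsilon$ by $\log(1/\varepsilon)$. In the new direction, a learner accurate to $n^\delta$ bits already yields the exact partition function at all weights.

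(ii) One training example suffices after a modification of the formulas that preserves their number, the maximum number of variables, and the complexity of inference (Theorem 4). For the transitivity rule no modification is needed. In general one is needed, unless all of $\#\mathrm P_1$ is computable in polynomial time.

(iii) A learner that is only polynomial in $1/\varepsilon$ has no such consequence. Every list is equivalent, for exact inference, to a single formula that has such a learner (Theorem 7).

The reduction in (i) and (ii) does not run the learner on the domain of interest. It runs it on much larger domains, with data whose statistics are almost those of pure noise, and then interpolates in the domain size.

## 2 Preliminaries

### 2.1 First-Order Logic

We use a finite vocabulary of predicates of positive arity. Equality is allowed, but constants and function symbols are not. The domain is $\Delta=\{1,\dots,n\}$, and $\Omega$ is the set of all possible worlds on $\Delta$. Thus $\log|\Omega|$ is polynomial in $n$.

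A *list* is a tuple $\Phi=(\alpha_1,\dots,\alpha_m)$ of quantifier-free formulas. Its variables are among $x_1,\dots,x_k$, and each formula has at most $b$ atoms. Let $N(\alpha_i,\omega)$ be the number of tuples in $\Delta^k$ that satisfy $\alpha_i$ in $\omega$, and put
$$Q(\omega)=n^{-k}\big(N(\alpha_1,\omega),\dots,N(\alpha_m,\omega)\big)\in[0,1]^m .$$

The list is always fixed, and constants may depend on it. For vectors, $|\cdot|$ is the Euclidean norm. The symbol $\mathbb E$ refers to a uniformly random world. We write $\mu=\mathbb EQ$, $X=Q-\mu$ and $\Sigma=\mathbb E[XX^\top]$.

### 2.2 Markov Logic Networks and Their Polytopes

The MLN with weights $w\in\mathbb R^m$ gives the world $\omega$ probability $e^{w\cdot Q(\omega)}/Z(w)$, where
$$Z(w)=\sum_{\omega\in\Omega}e^{w\cdot Q(\omega)}$$
is the *partition function*. The *relational marginal polytope* $\mathbf{RMP}(\Phi,\Delta)$ is the convex hull of the vectors $Q(\omega)$. The *interiority* of a point of the polytope is its distance to the relative boundary.

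### 2.3 Liftability of Inference

The *count polynomial* of $\Phi$ is
$$C_n(z)=\sum_{\omega\in\Omega}\prod_{i=1}^m z_i^{N(\alpha_i,\omega)} .$$
It equals $Z(w)$ at $z_i=\exp(w_i/n^k)$.

**Definition 1** (Kuželka and Wang 2020)**.** Inference for $\Phi$ is *liftable* if $C_n(z)$ can be computed, for positive rational $z$, in time polynomial in $n$ and the bit length of $z$.

This is equivalent to computing all coefficients of $C_n$ in time polynomial in $n$; compare Kuželka (2020). Indeed, let $B=2|\Omega|$. The coefficients are the base-$B$ digits of the value of $C_n$ at $z_i=B^{(n^k+1)^{i-1}}$.

The class $\#\mathrm P_1$ consists of the $\#\mathrm P$ functions with unary input (Valiant 1979). The value just described is such a function of $n$. Hardness always refers to polynomial-time Turing reductions.

## 3 Weight Learning

A *training set* $T$ is a sequence of $s$ worlds on the same domain. Its *statistic* $\theta_T$ is the average of their vectors $Q$. For $\theta\in\mathbf{RMP}(\Phi,\Delta)$, let
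$$L_\theta(w)=w\cdot\theta-\ln Z(w).$$
This function is concave, $\sqrt m$-Lipschitz and at most $0$. The average log-likelihood of $T$ is $L_{\theta_T}$. We call $w$ *$\varepsilon$-optimal* for $\theta$ if $L_\theta(w)\ge\sup L_\theta-\varepsilon$. Throughout, $0<\varepsilon<1$.

**Definition 2.** Learning for $\Phi$ is *exactly liftable* if rational $\varepsilon$-optimal weights for every training set can be computed in time polynomial in $n$, $s$ and $\log(1/\varepsilon)$. It is *weakly liftable* if this can be done in time polynomial in $n$, $s$ and $1/\varepsilon$.

Optimal weights are usually irrational and need not exist, so exactness has to be understood in terms of bits of precision. The next lemma is a fixed-dimensional form of a bound of Straszak and Vishnoi (2019). We include a short proof.

**Lemma 1.** *Every $\theta\in\mathbf{RMP}(\Phi,\Delta)$ has an $\varepsilon$-optimal $w$ with $\|w\|_\infty\le m!\,n^{km}\ln(2|\Omega|/\varepsilon)$.*

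*Proof.* Let $\mathcal A$ be the set of integer vectors $n^kQ(\omega)$, and let $c(a)$ be the number of worlds with vector $a$. Choose $u$ such that $n^ku$ is $\varepsilon/2$-optimal, and let $a^*$ maximize $u\cdot a$ over $\mathcal A$. For every $v$,
$$-L_\theta(n^kv)=v\cdot(a^*-n^k\theta)+\ln\sum_{a\in\mathcal A}c(a)e^{-v\cdot(a^*-a)}. \tag{1}$$

Put $G=\ln(2|\Omega|/\varepsilon)$. For each $a$ with $u\cdot(a^*-a)\le G$, impose the constraint $v\cdot(a^*-a)=u\cdot(a^*-a)$. For every other $a$, impose $v\cdot(a^*-a)\ge G$.

The resulting polyhedron contains $u$, and the first term of (1) is nonnegative on it. That term therefore attains its minimum on a minimal face. Such a face is the solution set of at most $m$ independent equations, with integer coefficients of size at most $n^k$ and right-hand sides in $[0,G]$. By Cramer's rule it contains a point $v$ with $\|v\|_\infty\le m!\,n^{k(m-1)}G$.

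Replacing $u$ by $v$ does not increase the first term of (1). The sum in the second term is at least $1$ and grows by at most $|\Omega|e^{-G}=\varepsilon/2$. Hence $n^kv$ is $\varepsilon$-optimal. ∎

**Proposition 1.** *If inference for $\Phi$ is liftable, then learning for $\Phi$ is exactly liftable.*

*Proof.* Compute the coefficients of $C_n$. On the box given by Lemma 1 for $\varepsilon/2$, we can then evaluate $L_{\theta_T}$ to any number of bits in polynomial time. The ellipsoid method maximizes this concave Lipschitz function over the box to within $\varepsilon/2$, in time polynomial in $n$, $s$ and $\log(1/\varepsilon)$ (Grötschel, Lovász and Schrijver 1988). ∎

The algorithm of Kuželka and Wang (2020) is polynomial in $1/\varepsilon$ and in the inverse interiority. Proposition 1 improves both dependencies. Its proof also applies when $\Omega$ is restricted by hard constraints.

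## 4 A Lifted Reduction to Weight Learning

We now state the main result.

**Theorem 2.** *Let $\Phi$ be a list of quantifier-free formulas without constants or nullary predicates, with no hard constraints. The following are equivalent.*

*(a) Inference for $\Phi$ is liftable.*

*(b) Learning for $\Phi$ from training sets is exactly liftable.*

*(c) For some $\delta>0$, an algorithm finds $2^{-n^\delta}$-optimal weights for every training set whose statistic has interiority $\eta>0$, in time polynomial in $n$, $s$ and $1/\eta$.*

In particular, a learner as in (c) also constructs the relational marginal polytope, which can be read from the exponents of $C_n$.

*Proof idea.* On a domain of size $n_0$, the count polynomial is determined by the moments of the counts up to order $D=mn_0^k$. Each moment is a polynomial in the domain size, so we may compute it on domains of size $n\gg D$ instead. There it is a moment of low order and has few bits. Near $\mu$, the optimal weights are an analytic function of the statistic. We sample this function with the learner, fit a polynomial, and convert the fit into moments. The error is small enough to be removed by rounding.

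For $\gamma\in\mathbb N^m$ of order $|\gamma|=\sum_i\gamma_i$, let
$$M_\gamma(n)=\mathbb E\prod_{i=1}^mN(\alpha_i,\omega)^{\gamma_i}.$$
The following fact is standard for counts of patterns in random structures; see, for example, Zeilberger (2004).

**Lemma 2.** *For $n\ge1$, $M_\gamma(n)$ is a polynomial in $n$ of degree at most $k|\gamma|$. Its values are integer multiples of $2^{-b|\gamma|}$. For $n\geq 2$, it can be computed directly in time $n^{O(|\gamma|+1)}$.*

*Proof.* Expand the product as a sum over tuples in $\Delta^{k|\gamma|}$. Each term is the probability of an event that involves at most $b|\gamma|$ ground atoms. This gives the last two claims. The probability depends only on which entries of the tuple are equal. An equality pattern with $v$ classes occurs $n(n-1)\cdots(n-v+1)$ times, which gives the first claim. ∎

Let $\Lambda(t)=\ln\mathbb Ee^{t\cdot X}$, so that
$$L_{\mu+y}(w)=w\cdot y-\Lambda(w)-\ln|\Omega|.$$
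The next lemma, proved in the appendix, describes the optimal weights near $\mu$. Its radius exceeds $\lambda$ by a power of $n$. This margin is what will allow us to use a single training example in Section 4.1.

**Lemma 3.** *Fix $\kappa$. Let $n$ be sufficiently large, suppose that $\Sigma\succeq\lambda I$ with $\lambda\ge n^{-\kappa}$, and put $R=\lambda n^{1/5}$. There is a holomorphic map $t$ on $\{y\in\mathbb C^m:|y|<R\}$, real for real $y$, with the following properties.*

1. *$t(0)=0$, $\nabla\Lambda(t(y))=y$ and $|t(y)|\le2n^{1/5}$.*
2. *The functions $\varphi_\gamma(y)=\mathbb E[X^\gamma e^{t(y)\cdot X}]/\mathbb E[e^{t(y)\cdot X}]$ satisfy $|\varphi_\gamma|\le2$.*
3. *If $y$ is real, $0<\xi<1$, and $w$ is $(\lambda\xi^2/8)$-optimal for $\mu+y$, then $|w-t(y)|\le\xi$.*

**Proposition 3.** *Fix $\Phi$ and $\kappa$, and let $n$ be sufficiently large. Suppose we are given $\lambda\ge n^{-\kappa}$, the reciprocal of an integer, such that:*

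- *$\Sigma\succeq\lambda I$;*
- *for each rational $y$ with $\|y\|_\infty\le\lambda n^{1/10}$, we can construct in polynomial time a training set $T$ with $|\theta_T-\mu-y|\le\kappa\lambda$.*

*Let $1\le D\le n^{1/25}$. Then all $M_\gamma(n)$ with $|\gamma|\le D$ can be computed exactly, in time polynomial in $n$, from $n^{-O(D)}$-optimal weights for polynomially many of these training sets. The statistics of the sets used have interiority at least $\lambda$.*

*Proof.* Put $h=\lambda\lfloor n^{1/10}\rfloor$ and $\mathcal K=[-h,h]^m$. The appendix shows that $\|\Sigma\|=O(n^{-1/2})$, so $h\le1$. Let $\mathcal P(\rho)$ be the complex polydisc $\|y\|_\infty\le\rho$. Set $J=20cD$ and $\xi_0=n^{-J/20}$, where the integer constant $c$ is chosen at the end.

**Query the learner.** Construct a training set for each target in $\mathcal K\cap\lambda\mathbb Z^m$. Keep those for which $y=\theta_T-\mu$ lies in $\mathcal K$, and call these points $y$ *nodes*. Every point of $\mathcal K$ is within $O(\lambda)$ of a node.

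For real $|y|<R$, the point $\mu+y$ is the mean of $Q$ in the MLN with weights $t(y)$, so it lies in the polytope. Hence the statistics of the retained sets have interiority at least $R-\sqrt m\,h\ge\lambda$.

At each node, request $(\lambda\xi_0^2/8)$-optimal weights $w(y)$. By Lemma 3, $|w(y)-t(y)|\le\xi_0$.

**Fit a polynomial.** Let $t_J$ be the Taylor polynomial of $t$ at $0$ of total degree $J$. By Cauchy's estimate on complex lines through $0$,
$$|t-t_J|\le4n^{1/5}\big(\sqrt m\,n^{-1/10}\big)^{J+1}\le\xi_0\qquad\text{on }\mathcal P(h).$$
Use linear programming to find a rational polynomial map $p$ of degree at most $J$ such that $\|p(y)-w(y)\|_\infty\le2\xi_0$ at all nodes. The program has polynomial size, and $t_J$ shows that it is feasible.

We use two classical inequalities (see Borwein and Erdélyi 1995). If a univariate polynomial of degree $J$ is bounded by $1$ on $[-h,h]$, then its derivative is bounded by $J^2/h$ on that interval (Markov). The polynomial itself is bounded by $3^J$ on the complex disc of radius $h$ (Bernstein).

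Let $f$ be a coordinate of $p-t_J$. Then $|f|\le4\xi_0$ at the nodes, so Markov's inequality gives
$$\max_{\mathcal K}|f|\le4\xi_0+O(J^2\lambda/h)\max_{\mathcal K}|f|.$$
Since $J^2\lambda/h=O(c^2n^{-1/50})$, we get $|f|\le8\xi_0$ on $\mathcal K$ for large $n$. Bernstein's inequality, applied in each variable, gives $|f|\le8\cdot3^{mJ}\xi_0$ on $\mathcal P(h)$. Thus, for large $n$,
$$|p-t|\le\xi:=n^{-cD/2}\qquad\text{on }\mathcal P(h). \tag{2}$$

**Convert weights into moments.** We use the fact that an exponential family is determined by its variance as a function of its mean (Morris 1982).

Let $V(y)=\nabla^2\Lambda(t(y))$. Its entries are $\varphi_{e_i+e_j}-y_iy_j$, which are $O(1)$. Differentiating $\nabla\Lambda(t(y))=y$ shows that $V$ is the inverse of the Jacobian of $t$. The derivative of $\varphi_\gamma$ with respect to $t_i$ is $\varphi_{\gamma+e_i}-y_i\varphi_\gamma$. By the chain rule,
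$$\varphi_0=1,\qquad \varphi_{\gamma+e_i}=y_i\varphi_\gamma+\sum_jV_{ji}\,\frac{\partial\varphi_\gamma}{\partial y_j}. \tag{3}$$

By (2) and Cauchy's estimate, the Jacobians of $p$ and $t$ differ by $O(\xi/h)$ on $\mathcal P(h/2)$. For large $c$, the Jacobian of $p$ therefore has an inverse $\widetilde V$ there, and $\|\widetilde V-V\|=O(\xi/h)$.

Define $\widetilde\varphi_\gamma$ by (3) with $\widetilde V$ in place of $V$, fixing one predecessor for each nonzero $\gamma$. The rational numbers $\widetilde\varphi_\gamma(0)$, $|\gamma|\le D$, can be computed in polynomial time using power series in $m$ variables truncated at degree $D$.

Let $E_j$ be the maximum of $|\widetilde\varphi_\gamma-\varphi_\gamma|$ over $|\gamma|=j$ on $\mathcal P\big(\tfrac h2(1-j/D)\big)$. Consecutive radii differ by $h/(2D)$. Cauchy's estimate and (3) give
$$E_0=0,\qquad E_{j+1}\le O(D/h)\,E_j+O(\xi D/h^2).$$
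Hence $E_j\le\xi\,n^{O(D)}$ for $j\le D$, where the constant in the exponent does not depend on $c$.

**Round.** We have $\varphi_\gamma(0)=\mathbb EX^\gamma$ and $M_\gamma(n)=n^{k|\gamma|}\,\mathbb E(\mu+X)^\gamma$. The vector $\mu$ is computable by Lemma 2. We therefore know each $M_\gamma(n)$ to within $n^{O(D)-cD/2}$. Choose $c$ so that this is less than $2^{-bD-1}$. By Lemma 2, rounding to the nearest multiple of $2^{-bD}$ gives the exact value. ∎

*Proof of Theorem 2.* Proposition 1 gives (a)⇒(b), and (b)⇒(c) is immediate. Assume (c). We first verify the hypotheses of Proposition 3 for every large $n$.

**Remove affine dependencies.** Compute $\mu$ and $\Sigma$ by Lemma 2, and choose a maximal set of coordinates whose covariance matrix is nonsingular. If this set is empty, then $Q$ is constant and all moments are known.

Otherwise, the remaining coordinates of $Q$ are affine functions of the chosen ones, with computable rational coefficients. Any weight vector can then be converted into one on the chosen coordinates that defines the same distribution. The moments of the chosen coordinates determine all moments of the same order. Interiority in the full polytope is at least interiority in its projection onto the chosen coordinates. There are finitely many possible sublists, so the constants below can be chosen uniformly.

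We may thus assume that $\Sigma$ is nonsingular. The matrix $4^bn^{2k}\Sigma$ is integral, and $\|\Sigma\|\le m$. Bounding the determinant shows that, for large $n$,
$$\Sigma\succeq n\lambda I,\qquad\text{where }\lambda=n^{-\kappa},\quad\kappa=2km+2 .$$

**Construct the training sets.** In polynomial time we can list a multiset $U$ of worlds under whose uniform distribution any $2b$ ground atoms are independent and unbiased (Alon, Babai and Itai 1986). On $U$, the vector $X$ has mean $0$ and covariance $\Sigma$. Given $\|y\|_\infty\le\lambda n^{1/10}$, assign to $\omega\in U$ the mass
$$\frac{1+X(\omega)\cdot\Sigma^{-1}y}{|U|}.$$
These masses are positive because $|X\cdot\Sigma^{-1}y|\le mn^{-9/10}$. They sum to $1$ and give $X$ the mean $y$. Round them to multiples of $1/s$, where $s=|U|/\lambda$, preserving their sum. The result is a training set of size $s$ whose statistic is within $\sqrt m\,\lambda$ of $\mu+y$.

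**Interpolate in the domain size.** Given $n_0$, put $D=mn_0^k$. Choose an integer $n_1\ge D^{\max(25,\,2/\delta)}$ that is polynomial in $D$ and exceeds a sufficiently large constant. For $n\ge n_1$ we have $D\le n^{1/25}$, and the $O(D\log n)$ bits of precision required by Proposition 3 are fewer than $n^\delta$. The learner therefore gives $M_\gamma(n)$ for all $|\gamma|\le D$ and $n_1\le n\le n_1+kD$.

By Lemma 2, Lagrange interpolation gives $M_\gamma(n_0)$. The moments with $0\le\gamma_i\le n_0^k$ determine the distribution of the count vector on $\{0,\dots,n_0^k\}^m$, through a tensor product of Vandermonde systems. Solving this system and multiplying by $|\Omega|$ gives the coefficients of $C_{n_0}$. Every step takes time polynomial in $n_0$. ∎

### 4.1 Consequences for a Single Training Example

Relational data often consist of one world. For this case, Theorem 2 cannot be carried over verbatim.

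**Example 1.** Let $\alpha$ have $k$ variables, and let $\alpha'$ be a copy of $\alpha$ with fresh variables. The list $(\alpha,\alpha\wedge\alpha')$ has statistics $(q,q^2)$. For one training world with statistic $(q_0,q_0^2)$, take $w=B\cdot(2q_0,-1)$, where $B\ge n^{2k}\ln(|\Omega|/\varepsilon)$.

Suppose that $c$ worlds have $q=q_0$. The training world then has probability at least $1/(c+\varepsilon)$, and no weights give it more than $1/c$. Thus exact learning from one example is trivial. Yet inference is as hard as for $\alpha$, which can be $\#\mathrm P_1$-hard by Theorem 7 below.

Adding noise to the formulas removes this obstruction. With fresh $k$-ary predicates $A_i$ and $B_i$, let $\Phi^+$ be the list of formulas
$$\big(\alpha_i\wedge A_i(x_1,\dots,x_k)\big)\vee B_i(x_1,\dots,x_k),\qquad i=1,\dots,m .$$

**Theorem 4.** *Let $\Phi$ be as in Theorem 2. Then $\mathbf{RMP}(\Phi^+,\Delta)=[0,1]^m$, and the following are equivalent.*

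*(a) Inference for $\Phi$ is liftable.*

*(b) Inference for $\Phi^+$ is liftable.*

*(c) For some $\delta>0$, an algorithm finds $2^{-n^\delta}$-optimal weights for $\Phi^+$ in time polynomial in $n$, given a single training example with statistic in $[1/5,4/5]^m$.*

*Proof.* Leaving each $A_i$ empty and choosing $B_i$ freely realizes every count vector in $\{0,\dots,n^k\}^m$. This identifies the polytope.

A grounding of the new formula is true for three of the four assignments to its fresh atoms if $\alpha_i$ holds, and for two otherwise. Therefore
$$C_n^+(z)=\prod_{i=1}^m(2+2z_i)^{n^k}\cdot C_n\!\left(\frac{1+3z_1}{2+2z_1},\dots,\frac{1+3z_m}{2+2z_m}\right).$$
This is an invertible linear transformation of the coefficients, computable in polynomial time. Hence (a)⇔(b). Proposition 1 gives (b)⇒(c).

Assume (c). Conditionally on the original predicates, the new counts are independent, and each has variance at least $3n^k/16$. So the covariance matrix for $\Phi^+$ is at least $\lambda I$, with $\lambda=1/(6n^k)$. Its mean lies in $[1/2,3/4]^m$. By the first paragraph, every nearby target is within $O(\lambda)$ of the statistic of a single constructible world. Proposition 3 applies, and interpolation in the domain size proves (b). ∎

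**Corollary 5.** *There is a three-variable list, whose polytope is a cube, for which finding $2^{-n^\delta}$-optimal weights from one example of interiority at least $1/5$ is $\#\mathrm P_1$-hard for every fixed $\delta>0$. Learning is exactly liftable for all lists if and only if every function in $\#\mathrm P_1$ is computable in polynomial time.*

*Proof.* Beame et al. (2015) give a three-variable sentence whose model count is $\#\mathrm P_1$-complete. The Skolemization of Van den Broeck, Meert and Darwiche (2014) expresses this count as the weighted model count of a universal sentence. It uses literal weights $\pm1$ and no additional variables. Eliminate nullary predicates by summing over their truth values, which leaves finitely many universal sentences.

Let $\Phi$ consist of their quantifier-free parts, together with an atom with distinct variables for each predicate that has a negative weight. The count polynomial of $\Phi$ determines the original model count. The proof of Theorem 4 is a polynomial-time Turing reduction, so $\Phi^+$ is the required list.

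Conversely, if $\#\mathrm P_1$ is computable in polynomial time, then every list has liftable inference by Section 2.3. Proposition 1 then applies. ∎

Some formulas satisfy the hypotheses of Proposition 3 with single examples and no added noise.

**Example 2.** Consider the transitivity rule $F(x,y)\wedge F(y,z)\Rightarrow F(x,z)$, for which $\mu\to7/8$. For $u\ne v$, let $\sigma_{uv}=\pm1$ record the truth of $F(u,v)$. This atom occurs in each of the three positions in $n-2$ groundings with distinct elements. Hence
$$\mathbb E[\sigma_{uv}Q]=-\frac{1+o(1)}{8n^2}.$$
By Bessel's inequality, the variance of $Q$ is at least $\lambda=1/(100n^2)$ for large $n$.

The empty relation has $Q=1$, and the balanced symmetric complete bipartite relation has $Q\to3/4$. Changing one atom changes $Q$ by at most $3/n^2$. Adding atoms one at a time therefore brings us within $O(\lambda)$ of every target near $\mu$.

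It follows that learning the weight of transitivity to $n^\delta$ bits from one example is liftable if and only if inference for this rule is liftable. Such a learner would count the transitive relations on $n$ points in polynomial time. We know of no algorithm that does so.

## 5 Learning with Polynomial Precision

We now turn to learners that are polynomial in $1/\varepsilon$. Call inference *approximately liftable* if $\ln Z(w)$ can be computed to within $\varepsilon$ in time polynomial in $n$, $1/\varepsilon$, $|w|$ and the bit length of $w$. The following is a relational form of the equivalence of Singh and Vishnoi (2014). Its proof integrates the learned weights along a path, as Montanari (2015) does.

**Proposition 6.** *If inference for $\Phi$ is approximately liftable, then learning is weakly liftable. The converse holds if worlds realizing all vertices of $\mathbf{RMP}(\Phi,\Delta)$ can be listed in polynomial time. This is the case for every list of the form $\Phi^+$.*

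*Proof.* For the first claim, search a grid of mesh $\Theta(\varepsilon)$ in the box of Lemma 1.

For the converse, let $g(\theta)=\sup L_\theta$. Given an integer $r\ge2$, Lemma 1 yields
$$|g(\theta)-g(\theta')|\le B|\theta-\theta'|+r^{-2},\qquad B=n^{O(1)}\log r. \tag{4}$$

Given $T$, put $d=(\theta_T-\mu)/r$ and $\theta_i=\mu+id$. Each $\theta_i$ is the statistic of a mixture of $T$ with the multiset $U$ from Section 4. If $w_i$ is $r^{-2}$-optimal for $\theta_i$, then
$$g(\theta_i)-g(\theta_{i-1})-r^{-2}\le w_i\cdot d\le g(\theta_{i+1})-g(\theta_i)+r^{-2}.$$
Sum over $0<i<r$, and use (4) and $g(\mu)=-\ln|\Omega|$. This gives $g(\theta_T)$ to within $O(B/r)$.

Finally, $\ln Z(w)$ is the maximum of $w\cdot\theta-g(\theta)$ over the polytope. By Carathéodory's theorem, every $\theta$ is within $O(1/r)$ of the statistic of a training set of size $r$ that uses at most $m+1$ of the listed worlds. There are polynomially many such sets. Maximizing over them gives $\ln Z(w)$ to within $O((B+|w|)/r)$. A polynomially large $r$ suffices. ∎

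The next result shows that the $n^\delta$ bits in Theorem 2 cannot be replaced by $O(\log n)$ bits, unless $\#\mathrm P_1$ is computable in polynomial time.

**Theorem 7.** *For every list $\Phi$ there is a single quantifier-free formula $\beta$, using equality and additional variables, such that learning for $\beta$ is weakly liftable, while exact inference for $\beta$ is polynomial-time equivalent to exact inference for $\Phi$. In particular, inference for such a $\beta$ can be $\#\mathrm P_1$-hard.*

*Proof idea.* Each element of the domain selects a low, a middle or a high score. The counts of $\Phi$ are stored in the last digits of the middle score. Unless the weight is very close to zero, the middle score is negligible. Close to zero, a few moments give a good approximation.

*Proof.* Assume $n\ge2$, put $K=(k+1)m$, and encode the count vector of $\Phi$ by
$$H(\omega)=\sum_{i=1}^mn^{(k+1)(i-1)}N(\alpha_i,\omega)<n^K .$$
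Take fresh unary predicates $S$ and $S'$. Let $a$ and $a'$ count the elements satisfying $S\wedge S'$ and $S\wedge\neg S'$, respectively. Define the score
$$G=a\,(n^{K+2}+H)+a'\,n^{K+4}.$$

**The formula.** The score is a sum of $r=m+2$ terms of the form $n^{j_i}$ times the number of true groundings of a formula $\psi_i$. The $\psi_i$ are $S(z)\wedge S'(z)$, $S(z)\wedge\neg S'(z)$, and the conjunctions of $S(z)\wedge S'(z)$ with the formulas of $\Phi$.

Take variables $u_0,\dots,u_r$ and a sufficiently large common pool of further variables. Let $\beta$ be the disjunction over $i=1,\dots,r$ of the conjunction of these conditions:

- $u_i$ differs from the other $u$'s, which are all equal;
- $\psi_i$ holds on its variables from the pool;
- of the remaining pool variables, $j_i$ specified ones are unrestricted and the others equal $u_0$.

The disjuncts are mutually exclusive. Hence $\beta$ has $n(n-1)G$ true groundings.

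**Exact inference.** After rescaling the weight, the partition function is
$$\sum_{\omega\in\Omega}\Big(2+e^{u\,n^{K+4}}+e^{u(n^{K+2}+H(\omega))}\Big)^n, \tag{5}$$
where $\Omega$ is the set of worlds for $\Phi$. The count polynomial of $\beta$ is therefore computable from that of $\Phi$.

Conversely, a score in $[n^{K+2},n^{K+2}+n^K)$ forces $a=1$ and $a'=0$. For $0\le v<n^K$, the number of worlds with score $n^{K+2}+v$ is thus $n2^{n-1}|\{\omega:H(\omega)=v\}|$. This recovers the count polynomial of $\Phi$.

**Approximate inference.** Let $\tau=\ln(4n/\varepsilon)$. If $|u|\ge\tau/n^{K+2}$, then the third term in the parentheses of (5) is at most $e^{-\tau}$ times the sum of the other two. Dropping it changes the logarithm of (5) by at most $\varepsilon/4$.

Otherwise, expand the power binomially. This writes (5) as a positive combination of the numbers $\mathbb Ee^{uaH}$, $0\le a\le n$, with explicit coefficients. Here $|uaH|\le\tau/n$.

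Replace the exponential by its first $j=\lceil4\tau/\ln n\rceil$ Taylor terms. The relative error is at most
$$e^{2\tau/n}\left(\frac{e\tau}{nj}\right)^j\le e^{\tau}\,n^{-j/2}\le e^{-\tau}.$$
By Lemma 2, the required moments of $H$ take time $n^{O(j)}=(n/\varepsilon)^{O(1)}$.

Thus inference for $\beta$ is approximately liftable, and Proposition 6 supplies the learner. For the last claim of the theorem, take $\Phi$ from the proof of Corollary 5. ∎

## 6 Conclusion

For quantifier-free MLNs without constants, nullary predicates or hard constraints, exact learning from training sets and exact inference are liftable for the same lists of formulas. Any new liftability theorem or hardness result for one problem therefore applies to the other. The weaker requirement of running time polynomial in $1/\varepsilon$ can be met even when exact inference is $\#\mathrm P_1$-hard.

Two questions remain. We have not classified the unmodified lists for which a single example suffices. We also do not know the precise point between $O(\log n)$ and $n^\delta$ bits at which learning begins to imply exact inference.

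## Appendix: Proof of Lemma 3

Group the ground atoms by their first argument. The $n$ groups are independent, and changing one group changes each coordinate of $Q$ by at most $k/n$. The bounded differences inequality (McDiarmid 1989) gives
$$\Pr(|X_i|\ge x)\le2e^{-2nx^2/k^2}.$$
Hence the event $\mathcal E=\{|X|\le n^{-1/4}\}$ fails with probability at most $e^{-c'\sqrt n}$, for a constant $c'>0$ and large $n$. In particular, $\|\Sigma\|=O(n^{-1/2})$.

Let $t\in\mathbb C^m$ with $|t|\le3n^{1/5}$, and put $v=\mathbb E|t\cdot X|^2$. Then
$$\lambda|t|^2\le v\le|t|\,|\Sigma t|,\qquad|\Sigma t|=O(n^{-3/10}),\qquad v=O(n^{-1/10}).$$

Write $e^{t\cdot X}=1+t\cdot X+r$. On $\mathcal E$ we have $|t\cdot X|\le3n^{-1/20}$, so $|r|\le|t\cdot X|^2$. Off $\mathcal E$ we have
$$|r|\le m|t|^2e^{O(n^{1/5})}\le v\,e^{O(n^{1/5})},$$
because $\lambda\ge n^{-\kappa}$. Therefore $\mathbb E|r|=O(v)$ and $\mathbb E|rX|=O(n^{-1/4}v)$. It follows that
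$$\mathbb Ee^{t\cdot X}=1+O(v),\qquad\mathbb E[Xe^{t\cdot X}]=\Sigma t+O(n^{-1/4}v). \tag{6}$$
Thus $\Lambda$ is holomorphic in this region, and
$$\nabla\Lambda(t)=\Sigma t+O\big(n^{-1/20}|\Sigma t|\big).$$

Put $F(u)=\nabla\Lambda(\Sigma^{-1}u)$ for $|u|\le3R$. Then $|F(u)-u|=O(n^{-1/20}R)$. By Cauchy's estimate, the Jacobian of $F(u)-u$ has norm $O(n^{-1/20})$ on $|u|\le2R$.

For $|y|<R$, the map $u\mapsto y+u-F(u)$ is therefore a contraction of the ball $|u|\le 2R$. Its iterates from $0$ converge uniformly to a holomorphic solution $u(y)$ of $F(u)=y$. This solution is real for real $y$, and $u(0)=0$. Setting $t(y)=\Sigma^{-1}u(y)$ proves claim 1.

For claim 2, use $|X^\gamma|\le1$ and apply the first estimate in (6) to both $t$ and its real part.

For claim 3, let $t$ be real with $|t|\le3n^{1/5}$. On $\mathcal E$, the MLN with weights $t$ has density at least $1/2$ with respect to the uniform distribution. Its variance of $X$ in any unit direction is thus at least
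$$\tfrac12\big(\lambda-O(e^{-c'\sqrt n})\big)\ge\lambda/4 .$$
The unit ball around $t(y)$ lies in this region, and $t(y)$ maximizes $L_{\mu+y}$. On that ball,
$$L_{\mu+y}(w)\le L_{\mu+y}(t(y))-\frac\lambda8\,|w-t(y)|^2 .$$
Outside the ball, concavity gives a loss of at least $\lambda/8$. Claim 3 follows. ∎
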